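# Merit functions along dominance chains and a uniform O(1/k²) rate for bounded descent sequences in semialgebraic multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

For non-convex multiobjective problems, the proximal gradient method is known to reduce the best value of a regularized merit function at the rate $O(1/k)$. We prove the rate $O(1/k^2)$ for bounded sequences, uniformly in the initial point and in the coefficients of the problem. The objectives may range over any semialgebraic family or, more generally, any family definable in a polynomially bounded o-minimal structure. If the iterates with step size $1/\ell$ stay in a ball of radius $R$ on which the gradients are $\ell$-Lipschitz, then their total length is $O(R)$ and the best merit value after $k$ steps is $O(\ell R^2/k^2)$. The constants, which are not explicit, depend only on the family. In a bound that is uniform in the initial point, the exponent 2 cannot be improved, even for one fixed bi-objective quadratic problem. The proof rests on an algorithm-independent estimate for chains of nearly stationary points. For the same families, with locally Lipschitz gradients, this estimate also bounds the number of Pareto stationary points that can strictly dominate one another in succession, and it gives an existence criterion that needs no level-boundedness.

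## 1 Introduction

In multiobjective optimization, several functions are minimized together and points are compared componentwise. We study the problem

$$\min_{x\in S}\ F(x),\qquad F:=(F_1,\dots,F_m)^\top,\quad F_i:=f_i+g_i. \tag{1}$$

Here $f_i\colon\mathbf R^n\to\mathbf R$ is continuously differentiable and possibly non-convex, $g_i\colon \mathbf R^n\to\mathbf R\cup\{\infty\}$ is closed, proper and convex, and $S:=\bigcap_i\operatorname{dom}g_i$ is nonempty.

To compare algorithms for (1) on a common scale, Tanabe [20] introduced two merit functions, $w$ and $u_\ell$; see also [22, 23]. He obtained the existence of weakly Pareto optimal points under level-boundedness. He also showed that the proximal gradient methods of [21] satisfy $\min_{j<k}u_\ell(x^j)=O(1/k)$ in the non-convex case. The same order holds for the steepest descent method [11, 12], and it is optimal for general smooth objectives in high dimension [6, 18].

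For one semialgebraic or analytic objective, much more is known. Bounded descent sequences have finite length [1, 3]. The length is bounded independently of the initial point, both for gradient curves [15] and for the gradient method [13]. For gradient curves, D'Acunto and Kurdyka [7] gave a bound that holds for a whole definable family, such as all polynomials of a given degree. A related theorem of Yomdin [24] places the nearly critical values of a polynomial in a bounded number of short intervals.

These arguments use the fact that one such function has finitely many critical values. When $m\ge2$, the Pareto stationary values typically fill a hypersurface. The basic scalar estimate, which bounds the length by a quantity vanishing with the decrease of the objective, then becomes false (Example 5.1). To our knowledge, no rate better than $O(1/k)$ that is uniform in the initial point has been available for non-convex polynomial problems with several objectives.

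In this paper, we show that the uniform bounds nevertheless hold for every $m$. Let $F$ belong to a definable family in the sense of Sect. 2. Suppose that the proximal gradient method with parameter $\ell$ stays in a ball of radius $R$ on which every $\nabla f_i$ is $\ell$-Lipschitz. We prove that

$$\sum_{k\ge0}\|x^{k+1}-x^k\|\le 9CR,\qquad \min_{1\le j\le k}u_\ell(x^j)\le \frac{21\,C^2\ell R^2}{k^2},$$

where $C$ depends only on the family. For polynomial objectives, it depends only on $n$, $m$ and the degree. Convergence of each sequence is a by-product. The contribution is that one constant serves all initial points, step sizes and coefficients.

The main step is a replacement for the finiteness of critical values: nearly stationary points cannot form long chains in which each point is substantially better than the next in every objective. This statement involves only merit functions, so it applies to any method that achieves a fixed fraction of the decrease $u_\ell$.

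The paper is organized as follows. Sect. 2 recalls the merit functions and the facts on definable sets that we need. Sect. 3 proves the estimates for chains. We apply them to the structure and existence of solutions in Sect. 4 and to convergence rates in Sect. 5. Sect. 6 contains final remarks.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm. Inequalities between vectors and logarithms of vectors are componentwise. Balls are closed and have positive radius.

A point $x\in S$ is *weakly Pareto optimal* if no $y\in S$ satisfies $F(y)<F(x)$. It is *Pareto stationary* if $\max_iF_i'(x;y-x)\ge0$ for all $y\in S$. For $x\in S$ and $\ell>0$, put

$$\psi_x(d):=\max_i\{\nabla f_i(x)^\top d+g_i(x+d)-g_i(x)\},\qquad d_\ell(x):=\operatorname*{argmin}_d\Big\{\psi_x(d)+\frac\ell2\|d\|^2\Big\}.$$

The merit functions of [20] are

$$w(x):=\sup_{y\in S}\min_i\{F_i(x)-F_i(y)\},\qquad u_\ell(x):=\max_d\Big\{-\psi_x(d)-\frac\ell2\|d\|^2\Big\}.$$

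Both are nonnegative. The zeros of $w$ are the weakly Pareto optimal points, and those of $u_\ell$ are the Pareto stationary points [20, Theorem 3.1 and Proposition 3.1]. For a ball $B$ and $\ell\ge0$, we also use the regularized merit function of [23], restricted to $B$:

$$w_\ell^B(x):=\sup_{y\in S\cap B}\Big\{\min_i\{F_i(x)-F_i(y)\}-\frac\ell2\|x-y\|^2\Big\},\qquad x\in S\cap B.$$

This definition makes sense for an arbitrary map $F\colon S\to\mathbf R^m$. Note that $w_0^B\le w$.

**Lemma 2.1.** *Let every $\nabla f_i$ be $L$-Lipschitz on a ball $B$. Let $x\in S\cap B$, $\ell>0$ and $d:=d_\ell(x)$. Then the following statements hold.*

1. *$\frac\ell2\|d\|^2\le u_\ell(x)$ and $\psi_x(d)\le-\ell\|d\|^2$.*
2. *$w^B_{\ell+L}(x)\le u_\ell(x)$.*
3. *If $x+d\in B$, then $u_\ell(x+d)\le(\ell+L)^2\|d\|^2/(2\ell)$.*

*Proof.* 1. The function $\psi_x+\frac\ell2\|\cdot\|^2$ is $\ell$-strongly convex, vanishes at $0$, and attains its minimum $-u_\ell(x)$ at $d$. This gives the first inequality. The second follows from $\psi_x(d)=-u_\ell(x)-\frac\ell2\|d\|^2$.

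2. For $y\in S\cap B$, we have $f_i(x)-f_i(y)\le\nabla f_i(x)^\top(x-y)+\frac L2\|x-y\|^2$. Substitute this into the definition of $w^B_{\ell+L}$.

3. Put $x^+:=x+d$ and let $x^++v\in S$. Since $-\ell d\in\partial\psi_x(d)$, we get

$$\begin{aligned}-\ell\|d\|\|v\|&\le\psi_x(d+v)-\psi_x(d)\\&\le\max_i\{\nabla f_i(x)^\top v+g_i(x^++v)-g_i(x^+)\}\le\psi_{x^+}(v)+L\|d\|\|v\|.\end{aligned}$$

Hence $-\psi_{x^+}(v)-\frac\ell2\|v\|^2\le(\ell+L)\|d\|\|v\|-\frac\ell2\|v\|^2$, and it remains to maximize over $v$. □

Next, we recall some notions from [8, 9]. An *o-minimal structure* assigns to each $n$ a Boolean algebra of subsets of $\mathbf R^n$, called *definable* sets. These include the semialgebraic sets and are closed under products and projections. The definable subsets of $\mathbf R$ are the finite unions of points and intervals. A map is definable if its graph is. Any set described from definable sets by a first-order formula is definable.

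The structure is *polynomially bounded* if every definable function on $\mathbf R$ is $O(t^b)$ as $t\to\infty$ for some $b$. The semialgebraic sets and the globally subanalytic sets are two examples. **From now on, "definable" refers to a fixed polynomially bounded o-minimal structure**, unless we say otherwise.

Every o-minimal structure has the following properties.

- **(O1) Cell decomposition.** A definable subset of $\mathbf R^p\times\mathbf R$ is a finite union of graphs of definable functions and of open bands between two such functions, where $\pm\infty$ is allowed for the ends of a band [8].
- **(O2) Definable choice.** One can select a point from each nonempty fiber of a definable set by a definable map [8].
- **(O3) Uniform piecewise convexity.** For a definable family of real functions on an interval, there is a number $P$ such that each member is convex or concave on each interval left after removing at most $P$ points. This follows from the $C^2$ cell decomposition [8, 9], refined by the sign of the second derivative.
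- **(O4) Exponentiation.** The structure is contained in an o-minimal structure in which $\exp$ is definable [19].

Polynomial boundedness gives the following preparation theorem. Its subanalytic case is due to Parusiński [17] and to Lion and Rolin [16].

**Lemma 2.2.** [10, Theorem 2.1] *Let $h_1,\dots,h_q\colon\mathbf R^p\times\mathbf R\to\mathbf R$ be definable. Then $\mathbf R^p\times\mathbf R$ is covered by finitely many definable sets with the following property. For each set, there are definable functions $\theta,\phi_i,U_i$ and real numbers $\lambda_i$ such that*

$$h_i(y,z)=\phi_i(y)\,|z-\theta(y)|^{\lambda_i}\,U_i(y,z),\qquad \tfrac12\le U_i(y,z)\le2,$$

*for all $i$ and all points $(y,z)$ of the set with $z\ne\theta(y)$.*

**Definition 2.1.** *A* definable family *is a collection $\mathcal F$ of maps $F^a\colon S^a\to\mathbf R^m$, with $S^a\subseteq\mathbf R^n$ and $a\in\mathbf R^p$, such that $\{(a,x,F^a(x))\mid x\in S^a\}$ is definable. A map $F\colon S\to\mathbf R^m$* belongs to $\mathcal F$ on a ball $B$ *if, for some $a$, we have $S\cap B=S^a\cap B$ and $F=F^a$ on this set.*

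**Example 2.1.** Let each $f_i$ be a polynomial of degree at most $D$. Let each $g_i$ be a nonnegative multiple of the $\ell_1$ norm plus the indicator function of a polyhedron given by $q$ inequalities. For fixed $(n,m,D,q)$, all these problems form one semialgebraic family.

**Example 2.2.** Let each $f_i$ be real analytic and each $g_i$ semialgebraic. The restriction of $F$ to $S\cap B$ is globally subanalytic for any ball $B$, so it forms a definable family by itself.

## 3 Merit functions along dominance chains

In this section, no continuity or convexity of the maps is assumed.

The idea is to turn a long chain of nearly stationary points into a short curve of such points along which all objectives increase quickly. Such a curve contradicts near stationarity. The difficulty is that the increments of different objectives may have unrelated magnitudes, so an error that is small for one objective may be large for another. We therefore measure each objective on a logarithmic scale, from an origin chosen on the chain itself.

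### 3.1 Logarithmic interpolation

We first show that logarithmic images of definable sets are finite unions of convex sets, up to a bounded error. This is a uniform counterpart of the polyhedrality of logarithmic limit sets [2]. We call two sets *$K$-close* if each point of either set is within $\|\cdot\|_\infty$-distance $K$ of a point of the other. For $X\subseteq\mathbf R^p\times\mathbf R^n$, we write $X_a:=\{x\mid(a,x)\in X\}$.

**Lemma 3.1.** *Let $X\subseteq\mathbf R^p\times\mathbf R^n$ and $h\colon X\to(0,\infty)^q$ be definable. There are $T$ and $K$ such that, for every $a$, the set $A_a:=\{\log h(a,x)\mid x\in X_a\}$ is $K$-close to a union of $T$ convex sets, some of which may be empty.*

*Proof.* We use induction on $n$, for all $q$ at once. If $n=0$, then $A_a$ has at most one point.

Let $n\ge1$, and write $x=(x',z)$ and $y=(a,x')$ with $z\in\mathbf R$. It suffices to treat each member of a finite definable cover of $X$. We extend $h$ by zero and apply Lemma 2.2. The part where $z=\theta(y)$ is a graph, so the induction hypothesis applies to it directly. We may therefore assume that the formula of Lemma 2.2 holds on all of $X$. Then $\phi>0$ on the projection $Y$ of $X$ to the $y$-space.

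By (O1), we may also assume that, for each $y\in Y$, the values of $|z-\theta(y)|$ form a point or an interval with definable endpoints $t_-(y)\le t_+(y)$. We may further assume that $t_-$ is everywhere positive or identically zero, and that $t_+$ is everywhere finite or identically $\infty$. If $t_-\equiv0$ or $t_+\equiv\infty$, we omit that function and its associated inequality below.

The induction hypothesis for $Y$ and $(\phi,t_-,t_+)$ gives constants $T,K'$ and, for each $a$, convex sets $V_1',\dots,V_T'$. Define the convex sets

$$V_j:=\{\gamma+\eta\lambda\mid(\gamma,\eta_-,\eta_+)\in V'_j,\ \ \eta_--K'\le\eta\le\eta_++K'\},$$

where $\lambda=(\lambda_1,\dots,\lambda_q)$.

Given $(y,z)\in X$, choose $(\gamma,\eta_-,\eta_+)\in V_j'$ within $K'$ of $\log(\phi,t_-,t_+)(y)$, and put $\eta:=\log|z-\theta(y)|$. Then $\gamma+\eta\lambda$ lies in $V_j$ and is within $K'+\log2$ of $\log h(y,z)$.

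Conversely, let $\gamma+\eta\lambda\in V_j$. Choose $y=(a,x')\in Y$ with $\log(\phi,t_-,t_+)(y)$ within $K'$ of $(\gamma,\eta_-,\eta_+)$. Then $\log t_-(y)-2K'\le\eta\le\log t_+(y)+2K'$. Hence some $z$ with $(y,z)\in X$ satisfies $\big|\log|z-\theta(y)|-\eta\big|\le2K'+1$. The claim follows with $K:=K'+\log2+(2K'+1)\|\lambda\|_\infty$. □

The next lemma produces a curve from this approximation.

**Lemma 3.2.** *In the setting of Lemma 3.1, suppose that all the fibers $X_a$ lie in one bounded set. There are $T$ and $M\ge1$ such that any $T+1$ points of a fiber $X_a$ include two, $z$ and $z'$, with the following property. There are a closed interval $J\subseteq[\frac14,\frac34]$ of length $1/M$ and a map $\zeta\colon J\to X_a$ such that $\zeta$ and*

$$\omega(s):=\log h(a,\zeta(s))-(1-s)\log h(a,z)-s\log h(a,z')$$

*are $M$-Lipschitz, and $\|\omega(s)\|_\infty\le M$ on $J$.*

*Proof.* Take $T$ and $K$ from Lemma 3.1. Two of the points have logarithmic images within $K$ of the same convex set. Each point of the segment between these images is within $K$ of that set, and hence within $2K$ of a point of $A_a$. Thus, for each $s\in[0,1]$, we can choose $\zeta(s)\in X_a$ with $\|\omega(s)\|_\infty\le2K$.

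Now work in the larger structure given by (O4). The set of all triples $(a,z,z')$ for which such a choice exists for every $s$ is definable there. By (O2), we may take $\zeta$ to be definable in $(a,z,z',s)$. The components of $\zeta$ and $\omega$ then form definable families of functions of $s$, bounded in absolute value by a constant $K_1$.

By (O3), there is $\delta>0$, independent of the triple, such that each component is convex or concave on a common open interval of length $3\delta$ in $[\frac14,\frac34]$. On the closed middle third, each component is Lipschitz with constant $2K_1/\delta$. Any sufficiently large $M$ now works. □

The conclusion is symmetric in $z$ and $z'$, as we see by replacing $s$ with $1-s$.

We choose the origins of the logarithmic scales by an elementary Ramsey-type argument. Statements of this kind are used in [5].

**Lemma 3.3.** *Let $t$ be a positive integer and $\gamma>1$. Every finite set of at least $\lceil2\gamma\rceil^{2t}$ real numbers contains a number $b$ and $t$ other numbers, all on the same side of $b$, whose distances to $b$ differ pairwise by a factor of at least $\gamma$.*

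*Proof.* Let $Z_0$ be the given set. Divide the convex hull of $Z_j$ into $\lceil2\gamma\rceil$ equal intervals, and let $Z_{j+1}$ be the part of $Z_j$ in a most populated one. Then $Z_{2t}$ is nonempty, and $Z_j$ has at least two elements for $j<2t$.

Fix $b\in Z_{2t}$. For $j<2t$, let $z_j$ be an element of $Z_j$ farthest from $b$. Then $z_j\ne b$, and consecutive choices satisfy

$$|z_{j+1}-b|\le\operatorname{diam}Z_{j+1}\le\frac{\operatorname{diam}Z_j}{2\gamma}\le\frac{|z_j-b|}{\gamma}.$$

At least $t$ of these $2t$ numbers lie on the same side of $b$. □

### 3.2 Chains of nearly stationary points

Fix a definable family $\mathcal F$. Let $F$ belong to $\mathcal F$ on a ball $B$ with center $x_B$ and radius $R$. For $\ell>0$ and $E\ge\ell R^2$, consider the normalized map

$$G(z):=\frac1E\,F\big(x_B+\sqrt{E/\ell}\;z\big), \tag{2}$$

defined when $x_B+\sqrt{E/\ell}\,z\in S\cap B$. Its domain lies in the unit ball. All the maps (2) together form a definable family $\mathcal G$, with parameters $(a,x_B,R,\ell,E)$.

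For $G\in\mathcal G$, we call a pair $(z,r)\in\operatorname{dom}G\times(0,1]$ *admissible* if

$$\min_i\{G_i(z)-G_i(y)\}\le r^2+\tfrac12\|z-y\|^2\quad\text{for all }y\in\operatorname{dom}G. \tag{3}$$

For the corresponding point $x\in S\cap B$, condition (3) says that $w_\ell^B(x)\le Er^2$.

**Definition 3.1.** *Let $\rho>0$ and $Q\ge1$. A* $(\rho,Q)$-chain *is a list of admissible pairs $(z^j,r_j)$ for one map $G\in\mathcal G$ such that, for all $j<j'$ and all $i$,*

$$G_i(z^{j'})-G_i(z^j)\ge\rho\max\{r_j,r_{j'}\},\qquad\max\{r_j,r_{j'}\}\ge Q\min\{r_j,r_{j'}\}.$$

The following proposition is the key to all our results.

**Proposition 3.1.** *There are an integer $N\ge2$ and constants $C_0\ge1$ and $\alpha\in(0,1]$, depending only on $\mathcal F$, such that every $(\rho,Q)$-chain with $N$ terms satisfies $\rho\le C_0Q^{-\alpha}$.*

*Proof.* **Step 1: choice of the origins.** For $G\in\mathcal G$, $b\in\mathbf R^m$ and $\tau\in\{-1,1\}^m$, put

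$$p_i(z):=\tau_i(G_i(z)-b_i),\qquad h(z,r):=(r,p_1(z),\dots,p_m(z)).$$

The admissible pairs on which all $p_i$ are positive form a definable family of uniformly bounded sets, with parameters $(G,b,\tau)$. Let $T$ and $M$ be given by Lemma 3.2 for this family and $h$.

Along a chain, each $G_i$ takes distinct values. Apply Lemma 3.3 with $\gamma=e^{2M}$ to the values of $G_1$, then to the values of $G_2$ on the retained terms, and so on. If $N$ is large enough in terms of $T$, $M$ and $m$, we obtain $T+1$ terms and parameters $b,\tau$ with these properties for each $i$:

- $b_i$ is the value of $G_i$ at a term of the chain that was not retained;
- on the retained terms, $p_i$ is positive and its values differ pairwise by a factor of at least $e^{2M}$.

Lemma 3.2 selects two retained terms, $(z,r)$ and $(z',r')$. We label them so that $G(z)<G(z')$. Then, for all $i$,

$$\Delta_i:=\tau_i\log\frac{p_i(z')}{p_i(z)}\ge2M,\qquad\kappa_i:=\frac{p_i(z)}r\ge\rho,\qquad\kappa'_i:=\frac{p_i(z')}{r'}\ge\rho. \tag{4}$$

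The last two inequalities follow from Definition 3.1 and the choice of $b_i$.

**Step 2: a short move that improves every objective.** Write the curve from Lemma 3.2 as $\zeta(\cdot)=(z(\cdot),r(\cdot))$, and let $s$ be the right endpoint of $J$. Put

$$\bar r:=r^{1-s}(r')^s,\qquad\bar p_i:=p_i(z)^{1-s}p_i(z')^s,\qquad\eta:=\bar r/M.$$

Since $\bar r\le1$, we have $s-\eta\in J$. Lemma 3.2 gives

$$\|z(s)-z(s-\eta)\|\le\bar r,\qquad r(s)\le e^M\bar r,\qquad p_i(z(s))\ge e^{-M}\bar p_i.$$

The Lipschitz continuity of $\omega$ and (4) give

$$\tau_i\log\frac{p_i(z(s))}{p_i(z(s-\eta))}\ge(\Delta_i-M)\eta\ge\frac{\Delta_i\eta}2.$$

For $t\ge0$, we have $e^t-1\ge1-e^{-t}\ge\frac12\min\{t,1\}$. Therefore, for either sign of $\tau_i$ and for every $i$,

$$G_i(z(s))-G_i(z(s-\eta))\ge\frac{e^{-M}\bar p_i}2\min\Big\{\frac{\Delta_i\bar r}{2M},1\Big\}.$$

On the other hand, $(z(s),r(s))$ is admissible. By (3), the left-hand side is at most $r(s)^2+\bar r^2/2\le2e^{2M}\bar r^2$ for some $i$. For this index, we obtain

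$$\frac{\bar p_i}{\bar r}\cdot\min\Big\{\frac{\Delta_i}{2M},\frac1{\bar r}\Big\}\le4e^{3M}. \tag{5}$$

**Step 3: a logarithmic gain.** The first factor in (5) equals $\kappa_i^{1-s}(\kappa_i')^s\ge\rho$, and the second is at least $1$. Hence $\rho\le4e^{3M}$.

Now let $Q>1$. If $\Delta_i\le\frac12\log Q$, then

$$|\log(\kappa_i'/\kappa_i)|\ge\log Q-\Delta_i\ge\tfrac12\log Q.$$

Since $s\in[\frac14,\frac34]$, the first factor in (5) is then at least $\rho Q^{1/8}$.

Suppose instead that $\Delta_i>\frac12\log Q$. Since $r,r'\le1$ and $\min\{r,r'\}\le1/Q$, we have $\bar r\le Q^{-1/4}$. So the second factor in (5) is at least $\min\{(\log Q)/(4M),Q^{1/4}\}$. In both cases,

$$\rho\le\frac{4e^{3M}}{\min\{Q^{1/8},(\log Q)/(4M)\}}. \tag{6}$$

**Step 4: from the logarithm to a power.** Let $\rho^*(Q)$ be the supremum of those $\rho$ for which some $G\in\mathcal G$ has a $(\rho,Q)$-chain with $N$ terms, with $\rho^*(Q):=0$ if there is none. This function is nonincreasing and bounded, and it tends to zero by (6).

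Because $N$ is fixed and Definition 3.1 contains no logarithms, $\rho^*$ is definable in the original, polynomially bounded structure. So is the function $t\mapsto\inf\{Q\ge1\mid\rho^*(Q)\le1/t\}$. The latter is therefore smaller than $t^{b_0}$ for some $b_0\ge1$ and all large $t$. It follows that $\rho^*(Q)\le Q^{-1/b_0}$ for all large $Q$. Since $\rho^*$ is bounded, the claim holds with $\alpha:=1/b_0$. □

The case $Q=1$ gives an analogue of Yomdin's theorem [24] for the dominance order.

**Theorem 3.1.** *Let $F$ belong to a definable family $\mathcal F$ on a ball $B$ of radius $R$, and let $\ell>0$ and $\varepsilon\ge0$. With $N$ and $C_0$ as in Proposition 3.1, the set $\{x\in S\cap B\mid w_\ell^B(x)\le\varepsilon\}$ can be divided into at most $N-1$ classes such that*

$$\min_i\{F_i(x)-F_i(y)\}\le C_0\sqrt{\varepsilon(\ell R^2+\varepsilon)} \tag{7}$$

*whenever $x$ and $y$ are in the same class.*

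*Proof.* Write $y\prec x$ when (7) fails. This is a strict partial order. Suppose that $x^1\prec\dots\prec x^N$, and put $\delta:=\min_{i,j}\{F_i(x^{j+1})-F_i(x^j)\}$. Then $\delta$ exceeds the right-hand side of (7).

For $\varepsilon'>\varepsilon$, use (2) with $E:=\ell R^2+\varepsilon'$, and give each point the value $r:=\sqrt{\varepsilon'/E}$. We obtain a $(\rho,1)$-chain with $\rho=\delta/\sqrt{\varepsilon'E}$. Hence $\delta\le C_0\sqrt{\varepsilon'E}$, and letting $\varepsilon'\searrow\varepsilon$ gives a contradiction.

We can thus classify each point by the largest number of terms of a $\prec$-chain ending at it. There are at most $N-1$ classes, and points of the same class are incomparable. □

The decay in $Q$ allows us to sum over all levels of accuracy. This gives the main estimate of the paper.

**Theorem 3.2.** *For every definable family $\mathcal F$, there is $C\ge1$ with the following property. Let $F$ belong to $\mathcal F$ on a ball $B$ of radius $R$, and let $\ell>0$ and $c\in(0,1]$. Suppose that a finite or infinite sequence of points $x^k\in S\cap B$ and numbers $\varepsilon_k\ge0$ satisfies*

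$$w_\ell^B(x^k)\le\varepsilon_k,\qquad F_i(x^{k+1})\le F_i(x^k)-c\,\varepsilon_k\quad\text{for all }i\text{ and }k.$$

*Then*

$$\sum_k\sqrt{\varepsilon_k}\le\frac Cc\sqrt{\ell R^2+\sup_k\varepsilon_k}.$$

*Proof.* It suffices to consider finite sequences. Use (2) with $E:=\ell R^2+\max_k\varepsilon_k$. Let $z^k$ correspond to $x^k$, and put $r_k:=\sqrt{\varepsilon_k/E}\le1$. For integers $\nu\ge0$, define

$$I_\nu:=\{k\mid2^{-\nu-1}<r_k\le2^{-\nu}\},\qquad n_\nu:=|I_\nu|,\qquad\sigma_\nu:=c\,n_\nu2^{-\nu}.$$

Since $c\sum_kr_k\le\sum_\nu\sigma_\nu$, we need to bound the last sum.

The pair $(z^k,2^{-\nu})$ is admissible for $k\in I_\nu$. Moreover, for all $k<k'$, all $\nu$ and all $i$,

$$G_i(z^k)-G_i(z^{k'})\ge\frac c4\,4^{-\nu}\,\big|I_\nu\cap[k,k')\big|. \tag{8}$$

Let $\sigma_1^*\ge\sigma_2^*\ge\cdots$ be the numbers $\sigma_\nu$ in decreasing order. We claim that

$$\sigma^*_{Nq+1}\le16NC_0\,2^{-\alpha q}\qquad(q=0,1,2,\dots). \tag{9}$$

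First, let $q=0$, and fix $\nu$. If $n_\nu<N$, then $\sigma_\nu\le N$. Otherwise, put $\mu:=\lfloor n_\nu/N\rfloor\ge n_\nu/(2N)$, and select the elements of $I_\nu$ in positions $\mu,2\mu,\dots,N\mu$. By (8), the corresponding pairs, listed by decreasing $k$, form a $(\sigma_\nu/(8N),1)$-chain. Proposition 3.1 gives $\sigma_\nu\le8NC_0$.

Next, let $q\ge1$, and suppose that $\sigma:=\sigma^*_{Nq+1}>0$. At least $Nq+1$ levels $\nu$ satisfy $\sigma_\nu\ge\sigma$. Among them, we can choose $\nu_1,\dots,\nu_N$ with $\nu_1\ge q$ and $\nu_{j+1}\ge\nu_j+q$. If $n_{\nu_j}<2N$ for some $j$, then $\sigma\le2N2^{-q}$, and (9) holds.

Otherwise, put $\mu_j:=\lfloor n_{\nu_j}/(2N)\rfloor\ge n_{\nu_j}/(4N)$. We choose $k_j\in I_{\nu_j}$ in the order $j=N,N-1,\dots,1$. For each index $k_{j'}$ already chosen, exclude the $\mu_j$ elements of $I_{\nu_j}$ nearest to it on each side, or all elements on a side that has fewer. At most $2\mu_j(N-1)<n_{\nu_j}$ elements are excluded, so some $k_j$ remains.

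For $j<j'$, at least $\mu_j$ elements of $I_{\nu_j}$ then lie strictly between $k_j$ and $k_{j'}$. By (8), every $G_i$ decreases from the earlier of these two indices to the later one by at least

$$\frac c4\,4^{-\nu_j}\mu_j\ge\frac{\sigma}{16N}\,2^{-\nu_j}=\frac\sigma{16N}\max\{2^{-\nu_j},2^{-\nu_{j'}}\}.$$

So the pairs $(z^{k_j},2^{-\nu_j})$, listed by decreasing $k_j$, form a $(\sigma/(16N),2^q)$-chain. Proposition 3.1 proves (9).

Finally, (9) yields

$$\sum_\nu\sigma_\nu\le N\sum_{q\ge0}\sigma^*_{Nq+1}\le\frac{16N^2C_0}{1-2^{-\alpha}}=:C.\qquad\square$$

## 4 Structure and existence of the Pareto solutions

We return to problem (1). A smooth definable function has finitely many critical values. The next theorem gives the corresponding property for several objectives.

**Theorem 4.1.** *Let $F$ be a member of a definable family $\mathcal F$, and let every $\nabla f_i$ be locally Lipschitz. Let $N$ be the integer of Proposition 3.1, which depends only on $\mathcal F$. Then there are no $N$ Pareto stationary points with $F(x^1)<F(x^2)<\dots<F(x^N)$.*

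*Proof.* Suppose that such points exist. Take a ball $B$ containing them, and a Lipschitz constant $L$ of the gradients on $B$. Lemma 2.1 gives $w^B_{1+L}(x^j)\le u_1(x^j)=0$. By Theorem 3.1 with $\varepsilon=0$, two of the points lie in the same class. This contradicts (7). □

This leads to an existence criterion without level-boundedness. For one objective, the same idea appears in [14].

**Theorem 4.2.** *Let $F$ be definable, and let every $\nabla f_i$ be locally Lipschitz. Suppose that for each $x\in S$ there is a Pareto stationary point $\bar x$ with $F(\bar x)\le F(x)$. Then for each $x\in S$ there is a weakly Pareto optimal point $x^*$ with $F(x^*)\le F(x)$.*

*Proof.* Choose a stationary point $\bar x^1$ with $F(\bar x^1)\le F(x)$. If it is not weakly Pareto optimal, some $y$ satisfies $F(y)<F(\bar x^1)$. The hypothesis then gives a stationary point $\bar x^2$ with $F(\bar x^2)<F(\bar x^1)$. By Theorem 4.1, this process stops after at most $N-1$ points. □

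The function $F(x)=x+\sin x$ shows that definability cannot be omitted from either theorem.

## 5 Convergence rate of multiobjective proximal gradient methods

Throughout this section, $C$ is the constant of Theorem 3.2, and we use the following assumption.

**Assumption 5.1.** *The map $F$ in (1) belongs to a definable family $\mathcal F$ on a ball $B$ of radius $R$, and every $\nabla f_i$ is $L$-Lipschitz on $B$, where $L>0$.*

We begin with a result that does not depend on how the sequence is generated. The analysis in [20] bounds the sum of the values $u_\ell(x^k)$. Here we bound the sum of their square roots.

**Theorem 5.1.** *Let Assumption 5.1 hold, and let $\ell>0$ and $c\in(0,1]$. Suppose that $\{x^k\}\subseteq S\cap B$ satisfies*

$$F_i(x^{k+1})\le F_i(x^k)-c\,u_\ell(x^k)\quad\text{for all }i\text{ and }k. \tag{10}$$

*Then, for all $k\ge1$,*

$$\sum_{j\ge0}\sqrt{u_\ell(x^j)}\le A:=\frac Cc\sqrt{(\ell+L)R^2+\frac{w_0^B(x^0)}c},\qquad\min_{0\le j<k}u_\ell(x^j)\le\frac{A^2}{k^2}.$$

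*Proof.* Each $F_i$ is bounded below on $B$, so $A$ is finite. From (10), we get

$$c\,u_\ell(x^j)\le\min_i\{F_i(x^0)-F_i(x^{j+1})\}\le w_0^B(x^0).$$

By Lemma 2.1, Theorem 3.2 applies with $\ell+L$ in place of $\ell$ and with $\varepsilon_j:=u_\ell(x^j)$. This proves the first inequality. The second holds because the smallest of the first $k$ square roots is at most $A/k$. □

### 5.1 The method with line searches

We recall the method from [20, 21]. We omit the stopping test, since the sequence stays constant once $d^k=0$.

**Algorithm 5.1.**

*Step 1: Choose $\ell>0$, $\beta,\xi\in(0,1)$ and $x^0\in S$. Set $k:=0$.*

*Step 2: Put $d^k:=d_\ell(x^k)$.*

*Step 3: Let $t_k$ be the largest $t\in\{1,\xi,\xi^2,\dots\}$ such that $F_i(x^k+td^k)\le F_i(x^k)+\beta t\psi_{x^k}(d^k)$ for all $i$.*

*Step 4: Put $x^{k+1}:=x^k+t_kd^k$, increase $k$ by one, and return to Step 2.*

**Theorem 5.2.** *Let Assumption 5.1 hold, and suppose that $B$ contains all the points $x^k$ and $x^k+d^k$ of Algorithm 5.1. Then the bounds of Theorem 5.1 hold with $c:=\beta\min\{1,2\xi(1-\beta)\ell/L\}$. Moreover,*

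$$\sum_{k\ge0}\|x^{k+1}-x^k\|\le\sqrt{2/\ell}\,A,$$

*and $\{x^k\}$ converges to a Pareto stationary point.*

*Proof.* For $t\in(0,1]$, the Lipschitz continuity of $\nabla f_i$, the convexity of $g_i$ and Lemma 2.1 give

$$F_i(x^k+td^k)-F_i(x^k)\le t\psi_{x^k}(d^k)+\frac{Lt^2}2\|d^k\|^2\le t\Big(1-\frac{Lt}{2\ell}\Big)\psi_{x^k}(d^k). \tag{11}$$

So the test in Step 3 holds whenever $t\le2(1-\beta)\ell/L$. As in [20, Lemma 5.2], we conclude that $\beta t_k\ge c$. Since $\psi_{x^k}(d^k)\le-u_\ell(x^k)$, inequality (10) follows.

The length bound comes from $\|x^{k+1}-x^k\|\le\|d^k\|\le\sqrt{2u_\ell(x^k)/\ell}$. In particular, the sequence has a limit $x^*$. Since each $F_i$ is lower semicontinuous, $F(x^*)\le F(x^0)$, so $x^*\in S$.

Finally, $u_\ell$ is lower semicontinuous on $S$, because it is the supremum over $y\in S$ of the lower semicontinuous functions $x\mapsto-\psi_x(y-x)-\frac\ell2\|y-x\|^2$. As $u_\ell(x^k)\to0$, we get $u_\ell(x^*)=0$. □

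**Remark 5.1.** If $\{x^k\}$ is bounded, then so is $\{d^k\}$. Indeed, $g_1(x^k)\le F_1(x^0)-f_1(x^k)$ is bounded above and $g_1$ has an affine minorant, so $u_\ell(x^k)$ is bounded. Thus, for definable $F$ with locally Lipschitz gradients, the hypothesis of Theorem 4.2 holds whenever Algorithm 5.1 generates a bounded sequence from every initial point.

### 5.2 The method without line searches

**Algorithm 5.2.** *Choose $\ell>L/2$ and $x^0\in S$, and put $x^{k+1}:=x^k+d_\ell(x^k)$ for $k\ge0$.*

For this method, the bounds do not even involve the objective values.

**Theorem 5.3.** *Let Assumption 5.1 hold, and suppose that the sequence generated by Algorithm 5.2 stays in $B$. Put $c:=\min\{1,2-L/\ell\}$. Then the sequence converges to a Pareto stationary point, and for all $k\ge1$,*

$$\sum_{j\ge0}\|x^{j+1}-x^j\|\le\frac{9CR}c,\qquad\min_{1\le j\le k}u_\ell(x^j)\le\frac{21\,C^2\ell R^2}{c^2k^2}.$$

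*Proof.* Put $d^j:=d_\ell(x^j)$. The first inequality in (11) with $t=1$ and statement 1 of Lemma 2.1 give

$$F_i(x^{j+1})-F_i(x^j)\le-u_\ell(x^j)+\frac{L-\ell}2\|d^j\|^2\le-c\,u_\ell(x^j).$$

We have $\|d^j\|\le2R$ and $\ell+L\le3\ell$. Statement 3 of Lemma 2.1 therefore gives $u_\ell(x^j)\le18\ell R^2$ for $j\ge1$. Applying Theorem 3.2 to $x^1,x^2,\dots$, with $\ell+L$ in place of $\ell$, we obtain

$$\sum_{j\ge1}\sqrt{u_\ell(x^j)}\le\frac Cc\sqrt{21\ell}\,R.$$

This proves the rate. It also bounds the length by $2R+\sqrt{42}\,CR/c\le9CR/c$. The limit is stationary by the argument in the proof of Theorem 5.2. □

Since $C$ does not depend on $\ell$, we can pass to the steepest descent flow studied in [4]. This extends the uniform length bound of [7] to several objectives, for polynomially bounded structures.

**Corollary 5.1.** *Let Assumption 5.1 hold with $g_i=0$ for all $i$. Every continuously differentiable solution $x\colon[0,\bar t\,]\to B$ of $\dot x=d_1(x)$ has length at most $\sqrt2\,CR$.*

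*Proof.* Along the solution, $u_\ell(x)=\|\dot x\|^2/(2\ell)$ and $\frac{d}{dt}F_i(x)\le-\|\dot x\|^2$. Fix $\delta>0$. Take $\ell$ such that $\ell\bar t$ is an integer, and keep the times $t=k/\ell<\bar t$ at which $\|\dot x(t)\|\ge\delta$.

For large $\ell$, uniform continuity of $\dot x$ shows that every $F_i$ decreases by at least $u_\ell(x(t))$ on $[t,t+1/\ell]$ for each kept time $t$. Lemma 2.1 and Theorem 3.2 with $c=1$ give

$$\sum_{t\text{ kept}}\frac{\|\dot x(t)\|}\ell\le\sqrt2\,C\sqrt{\Big(1+\frac L\ell\Big)R^2+\frac{\max\|\dot x\|^2}{2\ell^2}}.$$

The other times contribute at most $\delta\bar t$ to the Riemann sum for the length. Let $\ell\to\infty$ and then $\delta\searrow0$. □

### 5.3 Sharpness of the rate

The following example shows that a bound uniform in the initial point cannot be $o(1/k^2)$, even if it may depend on the problem.

**Example 5.1.** Let $n=m=2$, let $g_1=g_2$ be the indicator function of $[-1,1]^2$, and let

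$$f_1(x):=x_1x_2+x_2,\qquad f_2(x):=x_1x_2-x_2.$$

Here $L=1$, and all sequences are bounded. Fix $\ell>1/2$ and an integer $k\ge\ell$. At a point $x=(t,\ell/k)$ with $t\in[0,1]$, every feasible direction $d$ satisfies

$$\psi_x(d)=\frac\ell k\,d_1+t\,d_2+|d_2|.$$

Hence $d_\ell(x)=(-1/k,0)$ and $u_\ell(x)=\ell/(2k^2)$. Both objectives are affine along this direction, with slope $\psi_x(d_\ell(x))$, so the line search accepts the unit step. Starting from $x^0=(1,\ell/k)$, both algorithms therefore give

$$x^j=\Big(1-\frac jk,\ \frac\ell k\Big),\qquad u_\ell(x^j)=\frac\ell{2k^2}\qquad(0\le j\le k).$$

In addition, $\max_iF_i(y)=y_1y_2+|y_2|\ge0$ on the square, so $w(x^0)\le2\ell/k$. Yet the first $k$ steps have total length $1$. Thus no function $\varphi$ with $\varphi(t)\to0$ as $t\searrow0$ can bound the length by $\varphi(w(x^0))$. The scalar length estimates of [13, 15] have this form, so they do not extend to two objectives.

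## 6 Conclusion

We estimated merit functions along dominance chains for families of problems definable in a polynomially bounded o-minimal structure. For sequences that stay in a ball on which the gradients are Lipschitz, this improves the non-convex best-iterate rate of the multiobjective proximal gradient methods from $O(1/k)$ to $O(1/k^2)$. The bound is uniform over the family, and its exponent is sharp. The same estimate bounds the length of the sequences and the size of strict dominance chains of stationary points, and it gives an existence criterion for weakly Pareto optimal solutions.

Two questions remain open. First, our constant is not explicit, and the repeated use of Lemma 3.3 makes it grow very quickly with $m$. Explicit bounds comparable to those of [7] would be valuable. Second, polynomial boundedness is used in Lemma 3.1 and in the last step of Proposition 3.1. We do not know whether Theorem 3.2 holds in every o-minimal structure.
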